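\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Second-order dual-tree algorithms\\ and the complexity of exact range counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Range counting asks, for each of $N$ query points, how many of $N$ reference
points lie at a distance in a given range. The known worst-case bound for
dual-tree range counting grows with the answer and is quadratic for wide ranges.
We study the exact problem for arbitrary data of fixed intrinsic (packing)
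dimension $d>1$, in any ambient dimension, when the endpoints of the range are
drawn from bounded densities. Some such restriction is needed: under the strong
exponential time hypothesis (SETH), an adversarial radius forces time
$N^{2-o(1)}$. The usual pruning rule takes expected time $O(N^{2-1/d})$. We give
a {\em second-order} rule, valid in Euclidean and CAT(0) spaces, that takes
expected time $\tilde O(N^{2-2/(d+1)})$ at unit cost per distance and evaluates
only $\tilde O(N^{1+(1-1/d)^2})$ distances in expectation. For integer $d\ge2$,
each of these three exponents is optimal in a corresponding model: the first for
algorithms that rely only on the triangle inequality, the second for algorithms
that sum weights over annuli by additions alone, and the third for algorithms
that see Euclidean data only through distances. Under SETH the third exponent is
also a lower bound on running time, which determines the optimal time exponent
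to within $1/d^2$.
\end{abstract}

\section{Exact range counting}
\label{sec:intro}

Many statistics are determined by the pairs of points whose distance falls in a
given range. The two-point correlation function is a histogram of such pairs,
and a kernel density estimate with a compactly supported kernel is a sum over
them. The underlying task is {\em range counting}: given a query set $S_q$ and a
reference set $S_r$, each of at most $N$ points, find for every query the number
of reference points at distance in $[l,u]$.

The standard practical method is the dual-tree algorithm
\citep{gray2001,moore2001}. It builds a tree on each set and settles a pair of
nodes at once whenever simple distance bounds place all their point pairs inside
the range, or all outside. \citet{curtin2015} gave the first worst-case analysis
of dual-tree range search and range count, as an application of their
problem-independent runtime bound for cover trees. Their bound can be linear in
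$N$ when each query has few results and few points lie just outside the range.
However, it is proportional to the size of the largest result, so it gives
nothing for wide ranges.

Other known results do not fill this gap. In $\R^D$ with $D$ fixed, polynomial
partitioning solves the problem in time $O(N^{2-2/(D+1)+\epsilon})$
\citep{agarwal2013,agarwal2021}. This depends on the {\em ambient} dimension,
whereas metric trees are used because data often has a far smaller {\em
intrinsic} dimension. Faster methods, in low or high dimension, may misclassify
points near the boundary of the range \citep{arya2000,kalavas2026}. We therefore
ask what exact range counting costs in terms of the intrinsic dimension $d$, and
whether the usual dual-tree algorithm attains that cost.

If an adversary chooses the radius, the problem is essentially quadratic under
SETH, even for $d=1$ (Proposition~\ref{prop:adversarial}). We keep the data
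worst-case and let the radius be random. In particular, for every dataset and
every $u_0$, our upper bounds hold for 99\% of the radii in $[u_0/2,u_0]$.
Table~\ref{tab:results} summarizes the results. The usual dual-tree algorithm is
optimal in general metric spaces. In Euclidean space it can be beaten by a
polynomial factor, and the exponent known for $\R^d$ can be attained by all data
of intrinsic dimension $d$. The same algorithm works in reproducing kernel
Hilbert spaces, hyperbolic spaces and other spaces of nonpositive curvature. The
three exponents in the table are $3/2$, $4/3$, $5/4$ for $d=2$, and $5/3$,
$3/2$, $13/9$ for $d=3$.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
{\bf Setting and cost} & {\bf Upper bound} & {\bf Lower bound}\\ \hline
Any metric; time or distances & $2-1/d$ (Prop.~\ref{prop:first}) &
  $2-1/d$ (Thm.~\ref{thm:triangle})\\ \hline
Euclidean; time & $2-2/(d+1)$ (Thm.~\ref{thm:time}) &
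  $2-2/(d+1)$, additions only (Thm.~\ref{thm:semigroup})\\
 & & $1+(1-1/d)^2$, under SETH (Thm.~\ref{thm:seth})\\ \hline
Euclidean; distances & $1+(1-1/d)^2$ (Thm.~\ref{thm:evals}) &
  $1+(1-1/d)^2$ (Thm.~\ref{thm:oracle})\\ \hline
\end{tabular}
\caption{Exponents of $N$. Upper bounds are expectations over a random range, at
unit cost per distance. Lower bounds are for integer $d\ge2$ and hold at every
radius in a fixed interval; the additions-only bound uses thin annuli.}
\label{tab:results}
\end{table}

Section~\ref{sec:prelim} fixes notation and assumptions.
Section~\ref{sec:second} introduces the second-order distance bounds, and
Section~\ref{sec:bound} uses them to prove a runtime bound for a general class
of range problems. Section~\ref{sec:evals} reduces the number of distance
evaluations. Section~\ref{sec:apps} treats specific problems, and
Section~\ref{sec:lower} proves the lower bounds.

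\section{Preliminaries}
\label{sec:prelim}

The metric is $\rho$, and we write $F(x,y)=\rho(x,y)^2$. The sets $S_q$ and
$S_r$ may overlap. In the upper bounds, a distance evaluation and an exact
arithmetic operation each take unit time. The notation $\tilde O$ hides powers
of $\log N$.

\subsection{Intrinsic dimension}

\begin{defn}
A set has {\bf intrinsic dimension} $d$, with constant $C$, if for all
$0<r\le R$, each subset with diameter at most $R$ and pairwise distances at
least $r$ has at most $C(R/r)^d$ points.
\end{defn}

We assume throughout that $S_q$ and $S_r$ each satisfy this packing bound, with
$d>1$ and $C$ fixed. Subsets of $\R^d$ satisfy it, and a bi-Lipschitz change of
metric affects only $C$. A set with doubling constant $c$ satisfies it with
$d=\log_2c$ and $C=c^{O(1)}$. So does a set with expansion constant $c$
\citep[Lemma 3.8]{elkin2022}, which is the parameter used by \citet{curtin2015}.

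\subsection{The cover tree}

We need only the following properties of a cover tree \citep{beygelzimer2006}.
For each integer scale $s$, the tree partitions the data into {\em cells}, and
the partitions are nested. Each cell contains a {\em center}, and all its points
are within $2^{s+1}$ of that center. Distinct centers at scale $s$ are at least
$\sigma2^s$ apart, for an absolute constant $\sigma>0$. A set that is a cell at
several scales is stored once, as a {\em node}. The scale of a node is the
smallest scale at which it is a cell, or $-\infty$ for a single point. There are
$O(N)$ nodes, and by the packing bound each has $O(1)$ children.

Like \citet{curtin2015}, we take the two trees as given. Nothing is lost by
this: a net-tree has the same properties and can be built in expected time
$O(N\log N)$ \citep[Proposition 2.2 and Theorem 3.1]{harpeled2006}.

\subsection{Range sums and random ranges}

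Let each reference point $y$ carry a weight $w(y)$ from a commutative semigroup,
in which an addition takes unit time. The {\em range sum problem} is to compute
\[
\sum_{y\in S_r\,:\;l\le\rho(x,y)\le u}w(y)\qquad\text{for every }x\in S_q .
\]
Range counting is the case $w\equiv1$. The {\em thresholds} of the range are
$u$, and also $l$ if $l>0$.

\begin{defn}
A random range is {\bf smooth at scale $u_0$} if each threshold takes values in
$[u_0/K,u_0]$ and has density at most $K/u_0$, for a fixed constant $K$. The
lower endpoint may be identically zero. The thresholds may depend on each other,
but the data is fixed before they are drawn.
\end{defn}

The algorithms receive $u_0$. We rescale so that $u_0=1$, which changes $\sigma$
by at most a factor of two. Smoothness is used only through the following fact:
for each threshold $t$, each fixed real $z$ and each $\epsilon>0$,
\begin{equation}
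\Pr[\,|t-z|\le\epsilon\,]=O(\epsilon),\qquad
\Pr[\,|t^2-z|\le\epsilon\,]=O(\epsilon).
\label{eq:smooth}
\end{equation}

For $i\ge0$, the cells at scale $-i-4$ are called {\em level-$i$ cells}. Their
radius is at most $\lambda_i=2^{-i-3}$. We write $x_i$ for the center of the
level-$i$ cell that contains $x$. The letters $A$ and $B$ denote a query cell
and a reference cell, with centers $a$ and $b$. A set of diameter $O(1)$ meets
$O(2^{id})$ level-$i$ cells.

The coarse scales are handled by the charging argument used for well-separated
pairs \citep{callahan1995,harpeled2006}.

\begin{lemma}
\label{lem:top}
In $O(N)$ time one can list pairs $(A,B)$ of level-$0$ cells, called {\em top
pairs}, with the following properties. Each pair $(x,y)\in S_q\times S_r$ with
$\rho(x,y)\le1$ lies in exactly one top pair. All distances between $A$ and $B$
are at most $3/2$. Each point belongs to $O(1)$ top pairs.
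\end{lemma}

\begin{proof}
Start from the two roots. Discard a pair of nodes with scales $s_A,s_B$ if
$\rho(a,b)>1+2^{s_A+1}+2^{s_B+1}$. Otherwise, output it if both scales are at
most $-4$, and if not, split a node of larger scale and recurse. The first two
properties are immediate, and the third follows from the packing bound.

Suppose a node is split at scale $s$. Its partner has scale at most $s$, and the
partner's parent, if any, has scale at least $s$. So the partner is a cell at
scale $s$ or $s-1$, and it lies within distance $O(2^s)$. There are $O(1)$ such
cells. Hence each of the $O(N)$ nodes is split $O(1)$ times.
\end{proof}

\section{Second-order distance bounds}
\label{sec:second}

For two cells of radius $\lambda$, the usual pruning rule approximates every
distance by $\rho(a,b)$, with error of order $\lambda$. In Euclidean space most
of this error is a function of the query point plus a function of the reference
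point. The following condition makes that precise.

\begin{defn}
A metric space satisfies the {\bf quadrilateral inequality} with constant
$\Gamma$ if, for all points $x,a,y,b$,
\begin{equation}
|F(x,y)-F(x,b)-F(a,y)+F(a,b)|\le\Gamma\,\rho(x,a)\,\rho(y,b).
\label{eq:quad}
\end{equation}
\end{defn}

In a Hilbert space of any dimension, the expression inside the absolute value is
$-2\ip{x-a}{y-b}$, so \eqref{eq:quad} holds with $\Gamma=2$. A geodesic space
satisfies \eqref{eq:quad} with $\Gamma=2$ if and only if it is CAT(0)
\citep{berg2008}. Examples are hyperbolic spaces, positive definite matrices
with the affine-invariant metric, and spaces of phylogenetic trees. We treat
$\Gamma$ as a known constant. Hidden constants may depend on $d$, $C$, $K$ and
$\Gamma$, but never on the ambient dimension or the aspect ratio.

Applying \eqref{eq:quad} at all levels at once gives accurate estimates from
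distances between centers alone. For $(x,y)$ in a top pair and $k\ge0$, define
\begin{equation}
F_k(x,y)=F(x_0,y_k)+\sum_{i=1}^k\big[F(x_i,y_{k-i})-F(x_{i-1},y_{k-i})\big].
\label{eq:Fk}
\end{equation}
This involves only values $F(x_i,y_j)$ with $i+j\in\{k-1,k\}$.

\begin{lemma}
\label{lem:estimate}
Under \eqref{eq:quad}, $|F(x,y)-F_k(x,y)|\le e_k:=(1+\Gamma k)2^{-k}$.
\end{lemma}

\begin{proof}
Compare \eqref{eq:Fk} term by term with the identity
\[
F(x,y)=F(x_0,y)+\sum_{i=1}^k\big[F(x_i,y)-F(x_{i-1},y)\big]
+\big[F(x,y)-F(x_k,y)\big].
\]
All the distances here are at most $3/2$. So the first terms differ by at most
$3\lambda_k$, and the last bracket has absolute value at most $3\lambda_k$. By
\eqref{eq:quad}, the $i$th summands differ by at most
$\Gamma\rho(x_i,x_{i-1})\rho(y,y_{k-i})\le\Gamma\lambda_{i-1}\lambda_{k-i}
\le\Gamma2^{-k}$. Finally, $6\lambda_k\le2^{-k}$.
\end{proof}

Both devices have precedents in numerical analysis. Splitting a function of two
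variables into two one-variable terms and a small remainder is the basis of the
butterfly algorithm \citep{michielssen1996,candes2009}, and \eqref{eq:Fk} is the
combination formula of \citet{smolyak1963}. Four-point inequalities have also
been used to sharpen pruning in metric indexes \citep{hetland2015,connor2016}.
Our contribution is to turn them into an exact algorithm with better exponents,
and to prove lower bounds for those exponents.

\section{General runtime bound}
\label{sec:bound}

Call a pair of level-$i$ cells {\em cut} if $|\rho(a,b)-t|\le2\lambda_i$ for
some threshold $t$. If a pair is not cut, then either all of its point pairs are
in range or none is. By \eqref{eq:smooth}, a fixed level-$i$ pair is cut with
probability $O(2^{-i})$.

Algorithm~\ref{alg:visit} is called on each top pair with $i=0$. The size and
total weight of every node are computed beforehand. Weights credited to a query
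node are pushed down to its points at the end. Both steps take $O(N)$ time. The
function \texttt{BaseCase}$(x,y)$ evaluates $\rho(x,y)$ and credits $w(y)$ to
$x$ if the pair is in range.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE {\bfseries Input:} level-$i$ cells $A$ and $B$, with centers $a$ and $b$
\IF{$(A,B)$ is not cut}
  \STATE if $l\le\rho(a,b)\le u$, credit the total weight of $B$ to $A$
\ELSIF{$\min(|A|,|B|)\le2^i$} \label{line:stop}
  \STATE \texttt{Sweep}$(A,B,i)$
\ELSE
  \STATE recurse on all pairs of level-$(i+1)$ cells $A'\subseteq A$,
  $B'\subseteq B$
\ENDIF
\end{algorithmic}
\caption{The second-order dual-tree traversal.}
\label{alg:visit}
\end{algorithm}

\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE $f(x)\gets F(x,b)$ for $x\in A$;\quad
  $g(y)\gets F(a,y)-F(a,b)$ for $y\in B$;\quad $E\gets\Gamma\lambda_i^2$
\STATE sort $B$ by $g$ and build a balanced tree of partial sums of weights
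\FORALL{$x\in A$}
  \STATE call $y$ {\em doubtful} if $|f(x)+g(y)-t^2|\le E$ for some threshold $t$
  \STATE credit to $x$ the weight of all $y$ with $f(x)+g(y)<u^2-E$ and, if
  $l>0$, $f(x)+g(y)>l^2+E$
  \STATE call \texttt{BaseCase}$(x,y)$ for each doubtful $y$
\ENDFOR
\end{algorithmic}
\caption{\texttt{Sweep}$(A,B,i)$.}
\label{alg:sweep}
\end{algorithm}

\begin{lemma}
\label{lem:sweep}
Under \eqref{eq:quad}, \texttt{Sweep} credits each in-range pair of $A\times B$
once and credits no other pair. It takes time $O((|A|+|B|)\log N)$ plus $O(1)$
per doubtful pair. Each doubtful pair has $|F(x,y)-t^2|\le2E$ for some threshold
$t$.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:quad} gives $|F(x,y)-f(x)-g(y)|\le E$. This proves the last
claim. It also shows that if $y$ is not doubtful, then $F(x,y)$ and $f(x)+g(y)$
lie strictly on the same side of every squared threshold. For fixed $x$, the
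credited points form one interval of the sorted list, and the doubtful points
form at most two. These are found by binary search, and the weight of an
interval is a sum of $O(\log N)$ stored values.
\end{proof}

The test in line~\ref{line:stop} balances the two costs of a sweep. Given that a
level-$i$ pair is cut, about a $2^{-i}$ fraction of its point pairs will be
doubtful, and $2^{-i}|A||B|\le|A|+|B|$ once the test holds. The algorithm does
not need to know $d$.

\begin{thm}
\label{thm:time}
Let $S_q$ and $S_r$ have at most $N$ points and intrinsic dimension $d>1$, in a
space satisfying the quadrilateral inequality. Algorithm~\ref{alg:visit} solves
the range sum problem exactly for every range with $u\le u_0$. If the range is
smooth at scale $u_0$, its expected running time is
\[
O\big((N+N^{1-\gamma}P^{\gamma})\log N\big),\qquad\gamma=\frac{d-1}{d+1},
\]
where $P$ is the number of pairs in $S_q\times S_r$ at distance at most $2u_0$.
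In particular, it is $O(N^{2-2/(d+1)}\log N)$.
\end{thm}

\begin{proof}
Correctness follows from Lemmas~\ref{lem:top} and~\ref{lem:sweep}. Call a pair
of cells {\em reachable} if it is a top pair, or if its parent pair is reachable
and fails the test in line~\ref{line:stop}. This notion does not depend on the
range, and only reachable pairs are visited. Let $V_i$ be the sum of $|A|+|B|$
over all reachable level-$i$ pairs.

Charge the $O(1)$ cost of visiting a pair to its parent pair, which is cut; top
pairs cost $O(N)$ in total. Apart from doubtful pairs, a reachable level-$i$
pair then costs $O((|A|+|B|)\log N)$ if it is cut and nothing otherwise. It is
cut with probability $O(2^{-i})$. If it passes the test in line~\ref{line:stop},
then by Lemma~\ref{lem:sweep} and \eqref{eq:smooth} its expected number of
doubtful pairs is
\[
O(4^{-i}|A||B|)=O\big(2^{-i}(|A|+|B|)\big).
\]
So the expected running time is $O(N+\log N\sum_i2^{-i}V_i)$.

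Lemma~\ref{lem:top} gives $V_0=O(N)$. For a point $x$ of either set, let $n_x$
be the number of points of the other set within distance $2$. Suppose $x$ lies
in a reachable level-$i$ pair with $i\ge1$. The other cell of that pair is one
of the $O(1)$ children of a level-$(i-1)$ cell that has more than $2^{i-1}$
points, all within $3/2$ of $x$. The number of such cells is $O(2^{id})$ by
packing, and it is at most $n_x2^{1-i}$ by counting. Therefore
\begin{equation}
V_i=O\Big(\sum_x\min\{2^{id},\,n_x2^{-i}\}\Big)\qquad(i\ge1).
\label{eq:Vi}
\end{equation}
Since $d>1$, the terms $\min\{2^{i(d-1)},n_x4^{-i}\}$ increase geometrically
until $2^{i(d+1)}\approx n_x$ and then decrease geometrically. Their sum over
$i$ is thus $O(n_x^\gamma)$. There are at most $2N$ points $x$, and
$\sum_xn_x=2P$. Concavity gives $\sum_xn_x^\gamma\le2N^{1-\gamma}P^\gamma$. The
last claim follows from $P\le N^2$.
\end{proof}

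For comparison, here is what the triangle inequality gives on its own. The
exponent is the familiar estimate for tree-based pair counting on uniform data.

\begin{prop}
\label{prop:first}
Replace the sweep in Algorithm~\ref{alg:visit} by a call to \texttt{BaseCase},
made when both cells are single points. In any metric space, for data of
intrinsic dimension $d>1$ and a smooth range, the expected running time is
$O(N^{2-1/d})$.
\end{prop}

\begin{proof}
A top pair with $n$ points contains $O(\min\{2^{id},n\}^2)$ level-$i$ pairs,
each cut with probability $O(2^{-i})$. The sum over $i$ is $O(n^{2-1/d})$. The
values of $n$ over all top pairs sum to $O(N)$.
\end{proof}

The bound of \citet{curtin2015} also contains a tree imbalance term and a term
for the difference in scale between the two sets, and each can be quadratic in
$N$. Neither appears here. In exchange, we assume a packing bound on the queries
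as well as on the references. For data in $\R^d$ itself, the exponent in
Theorem~\ref{thm:time} is that of the algebraic methods, which work at every
radius. The new content is that the exponent survives in arbitrary ambient
dimension and in spaces with no algebraic structure.

\section{Distance evaluations}
\label{sec:evals}

When the ambient dimension is large, or the metric is costly to compute,
distance evaluations dominate the running time. Most of those made by
Algorithm~\ref{alg:sweep} can be replaced by the estimates of
Lemma~\ref{lem:estimate}, which share their ingredients among many pairs.

Let $L=\lceil\log_2N\rceil$; no pair below level $L$ is visited. Precompute the
centers $x_0,\dots,x_{2L+1}$ of every point. Store each evaluated distance in a
search tree, so that none is evaluated twice. Then make two changes to a sweep
at level $s$.
\begin{itemize}
\item Use $f(x)=F_{2s}(x,b)$, $g(y)=F_{2s}(a,y)-F(a,b)$ and
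$E=\Gamma\lambda_s^2+2e_{2s}$. We still have $|F(x,y)-f(x)-g(y)|\le E$.
\item For a doubtful pair, compute $F_k(x,y)$ for $k=2s+1,\dots,2L+1$ in turn.
Stop once $F_k(x,y)$ is farther than $e_k$ from every squared threshold, which
decides the pair. If this never happens, evaluate $\rho(x,y)$.
\end{itemize}

\begin{thm}
\label{thm:evals}
Under the assumptions of Theorem~\ref{thm:time}, the modified algorithm is
exact. For a smooth range, its expected running time is
$O((N+N^{1-\gamma}P^\gamma)\log^3N)$, and its expected number of distance
evaluations is
\[
O\big(N^{1+(1-1/d)^2}\log^3N\big).
\]
\end{thm}

\begin{proof}
Exactness follows from Lemmas~\ref{lem:estimate} and~\ref{lem:sweep}. The
estimate $F_k$ is computed for a doubtful pair only if the preceding test
failed, and this implies
\begin{equation}
|F(x,y)-t^2|=O(L2^{-k})\quad\text{for some threshold }t.
\label{eq:near}
\end{equation}
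For a fixed pair, this event has probability $O(L2^{-k})$. So a level-$s$ sweep
pair contributes $O(L4^{-s}|A||B|)$ such estimates in expectation. An estimate
takes $O(L)$ lookups of cost $O(L)$ each. The time bound now follows as in
Theorem~\ref{thm:time}.

We turn to evaluations. Lemma~\ref{lem:top} uses $O(N)$. A doubtful pair is
evaluated directly with probability $O(L/N^2)$, so direct evaluations number
$O(L)$ in expectation. Every other evaluation answers a {\em request of type
$(i,j)$}, meaning a request for $F(p,p')$ with $p$ a level-$i$ query center and
$p'$ a level-$j$ reference center. Fix a top pair with $n$ points and a type
$(i,j)$. We claim:
\begin{itemize}
\item[(a)] the expected number of requests of this type is $O(Ln^22^{-i-j})$;
\item[(b)] every requested pair has $|F(p,p')-t^2|=O(L2^{-\min(i,j)})$ for some
threshold $t$.
\end{itemize}

Requests have three sources. The first two are visits at level $s$, which have
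$i=j=s$, and the values $f$ and $g$ in sweeps at level $s$, which have
$i+j\in\{2s-1,2s\}$. Restricted to our top pair, \eqref{eq:Vi} gives
$V_s=O(n^22^{-s})$, and this also holds for $s=0$. So the expected number of
such requests of one type is $O(2^{-s}V_s)=O(n^24^{-s})$, which gives (a). Each
request is made for a pair of points in a cut pair of level $s$ or $s-1$, and
the distance between those points is within $O(2^{-s})$ of a threshold. Moving
to the centers $p,p'$ changes this distance by at most $\lambda_i+\lambda_j$.
Since $\min(i,j)\le s$, we obtain (b). (For $s=0$, (b) is trivial.)

The third source is the estimates $F_k$ for doubtful pairs, which have
$i+j\in\{k-1,k\}$. Here (a) follows by summing the probability of
\eqref{eq:near} over at most $n^2$ pairs. Claim (b) follows from
\eqref{eq:near} and the same move to the centers.

By symmetry, assume $i\le j$. The number of candidate pairs $(p,p')$ is
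$O(2^{id}\min\{2^{jd},n\})$, and $\min\{2^{jd},n\}\le2^{j(d-1)}n^{1/d}$. By (b)
and \eqref{eq:smooth}, each candidate is requested with probability
$O(L2^{-i})$. Together with (a), this bounds the expected number of {\em
distinct} pairs requested by $O(L)$ times
\begin{align*}
\min\big\{n^22^{-(i+j)},\;n^{1/d}2^{(i+j)(d-1)}\big\}
&\le\big(n^22^{-(i+j)}\big)^{1-1/d}\big(n^{1/d}2^{(i+j)(d-1)}\big)^{1/d}\\
&=n^{1+(1-1/d)^2}.
\end{align*}
There are $O(L^2)$ types, and the values of $n$ over all top pairs sum to
$O(N)$.
\end{proof}

For points given by coordinates in $\R^D$, the total expected time is therefore
$\tilde O(N^{2-2/(d+1)}+D\,N^{1+(1-1/d)^2})$, including tree construction.

\section{Range count, pair counts and kernel density estimation}
\label{sec:apps}

To apply Theorem~\ref{thm:time} one only has to choose the weights. Throughout
this section, the data has intrinsic dimension $d>1$ and the space satisfies the
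quadrilateral inequality. We first express the bound in terms of $|S_{\max}|$,
the largest number of in-range points for any query, on which the bound of
\citet{curtin2015} depends linearly.

\begin{cor}
If $S_q=S_r$ and the range $[0,u]$ is smooth, then exact range counting takes
expected time $O(N|S_{\max}|^{(d-1)/(d+1)}\log N)$. Here $|S_{\max}|$ may be
measured at the smallest possible radius, $u_0/K$.
\end{cor}

\begin{proof}
Take the cells at a constant level whose diameters are at most $u_0/K$. Each has
at most $|S_{\max}|$ points, and a ball of radius $2u_0$ meets $O(1)$ of them.
So $P=O(N|S_{\max}|)$.
\end{proof}

\begin{cor}
A histogram of pairwise distances with $m$ bins, each a smooth range, can be
computed exactly in expected time $O(mN^{2-2/(d+1)}\log N)$. In $\R^D$, the
Epanechnikov density estimate with bandwidth $u$, where $[0,u]$ is smooth, can
be computed exactly at all queries in expected time $O(DN^{2-2/(d+1)}\log N)$.
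\end{cor}

\begin{proof}
For the histogram, count each bin separately. For the density estimate, use the
weights $w(y)=(1,y,\|y\|^2)$. The sum of $1-\|x-y\|^2/u^2$ over the in-range
points $y$ is a linear function of their total weight.
\end{proof}

The sweep also helps at a fixed radius, provided few pairs are near the
boundary.

\begin{cor}
For every $u>0$ and $0<\alpha\le1$, range sums for $[0,u]$ can be computed
exactly in worst-case time $O(N\alpha^{-d/2}\log N+P_\alpha)$, where $P_\alpha$
is the number of pairs with distance in $[(1-\alpha)u,(1+\alpha)u]$.
\end{cor}

\begin{proof}
Set $u_0=u$, and replace the test in line~\ref{line:stop} by
$2\Gamma\lambda_i^2\le\alpha$. Each point then lies in $O(\alpha^{-d/2})$
visited pairs. By Lemma~\ref{lem:sweep}, every doubtful pair is counted by
$P_\alpha$.
\end{proof}

The analogous factor in \citet{curtin2015} is
$c^{\lceil\log_2(1+1/\alpha)\rceil}$, where $c$ is the expansion constant. This
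is of order $\alpha^{-d}$ for $d=\log_2c$, so the sweep halves the exponent.

\section{Lower bounds}
\label{sec:lower}

In this section $d\ge2$ is an integer, and the packing constant $C$ is a
sufficiently large function of $d$. Let
\[
W=[2.15,\,2.2],\qquad\kappa=1/\sqrt{d+1}.
\]
Our hard datasets do not depend on the radius, and they are hard for {\em every}
$u\in W$. The lower bounds therefore apply to the smooth ranges obtained by
drawing $u$ uniformly from $W$, and they are not caused by rare radii.

All the datasets come from one lifting. For vectors $v,w$ of norm at most $1$
and numbers $\phi,\psi\in[2,3]$, define a query point and a reference point by
\[
X(v,\phi)=\big(v,\sqrt{\phi-\|v\|^2},\,0\big),\qquad
Y(w,\psi)=\big(w,\,0,\sqrt{\psi-\|w\|^2}\big).
\]
Then
\begin{equation}
\|X-Y\|^2=\phi+\psi-2\ip vw.
\label{eq:lift}
\end{equation}
The quantities under the square roots are at least $1$, and $\phi=\|X\|^2$.
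Hence $\|X(v,\phi)-X(v',\phi')\|$ is within an absolute constant factor of
$\|v-v'\|+|\phi-\phi'|$, and likewise for $Y$. So the packing bound can be
checked on the parameters.

We also use a standard observation about algorithms that see the data only
through distances.

\begin{lemma}
\label{lem:needle}
Suppose an algorithm is correct with probability at least $2/3$ on an input and
on each of $m$ alternatives. Suppose each alternative has a different answer
from the input, and each distance is changed in at most one alternative. Then
the algorithm evaluates at least $m/3$ distances in expectation on the input.
\end{lemma}

\begin{proof}
The runs on the input and on an alternative agree until a changed distance is
evaluated. This must happen with probability at least $1/3$. Sum over the
alternatives.
\end{proof}

\subsection{The triangle inequality}

\begin{thm}
\label{thm:triangle}
Consider a range counting algorithm that uses only distance evaluations and is
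correct, with probability at least $2/3$, on all metric inputs of intrinsic
dimension $d$. For infinitely many $N$ there is a dataset in $\R^{2d+2}$ on
which it evaluates $\Omega(N^{2-1/d})$ distances in expectation, for every range
$[0,u]$ with $u\in W$.
\end{thm}

\begin{proof}
Let $1/\delta$ be a large integer, $J=(\delta\mathbb Z\cap[0,1))^d$ and
$N=\delta^{-d}$. For $g,h\in J$, take the queries $X(\kappa(g,0),2)$ and the
references $Y(\kappa(0,h),2+h_1+\delta h_2)$. Both sets are bi-Lipschitz to $J$,
and each has pairwise distances at least $\kappa\delta$. The squared cross
distances are $4+h_1+\delta h_2$, and each multiple of $\delta^2$ in $[4,5)$
occurs for $N\delta^2$ values of $h$. So for any $u\in W$ there are
$\Omega(N^2\delta)$ pairs $(X,Y)$ with $0<\|X-Y\|^2-u^2\le\kappa\delta/2$.

Choose one such pair and lower its distance to $u$, a decrease of at most
$\kappa\delta/8$. This changes a count. We check that the result is still a
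metric. Distances within either set are at most $2\sqrt3<4$, and cross distances
are at least $2$, so no distance within a set exceeds the sum of two cross
distances. For another query $X'$ we have $\|X'-Y\|=\|X-Y\|$, so the inequality
$\|X'-Y\|\le\|X'-X\|+\|X-Y\|$ had slack at least $\kappa\delta$. For another
reference $Y'$, note that $\|X-Y\|=\sqrt{2+\|Y\|^2}$ with $\|Y\|^2\le3$.
Therefore
\[
\|X-Y'\|-\|X-Y\|\le\sqrt{3/5}\,\|Y-Y'\|,
\]
and the corresponding inequality had slack at least $\kappa\delta/5$. Distances
within each set are unchanged, so the packing bound persists. Now apply
Lemma~\ref{lem:needle}.
\end{proof}

This covers every dual-tree algorithm, on any metric tree, whose pruning is
justified by the triangle inequality. The hard dataset is itself Euclidean, so
on it Algorithm~\ref{alg:visit} is polynomially faster than all of them.

\subsection{Euclidean distance evaluations and SETH}

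Fix an integer $z\ge2$ and put
\[
\delta_0=z^{-d},\quad\delta_1=z^{-(d-1)},\quad
I=(\delta_1\mathbb Z\cap[0,1))^d,\quad J=(\delta_0\mathbb Z\cap[0,1))^d,\quad
N=|J|=z^{d^2}.
\]
A {\em column} of $J$ is the set of all $h\in J$ with a given first coordinate.
The set $I$ has $z^{d^2-d}$ elements, and $z$ columns together have
$z^{d^2-d+1}$. The product of these two numbers is $N^{1+(1-1/d)^2}$.

\begin{lemma}
\label{lem:gadget}
Let $D\ge1$ be an integer. Let $a_g$ $(g\in I)$ and $b_h$ $(h\in J)$ be vectors
of norm at most $1$ with every $\ip{a_g}{b_h}\in\{0,1/D,\dots,1\}$. There are
Euclidean sets $S_q,S_r$ of intrinsic dimension $d$, with $O(DN)$ and $N$
points, that have the following property. For each $u\in W$ there are $z$
consecutive {\em active} columns such that, for each active column $t$ and each
$g\in I$, a specified query has exactly
\[
tN+\big|\{h\in J: h_1=t,\ \ip{a_g}{b_h}\ne0\}\big|
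\]
reference points within distance $u$. The active columns and the specified
queries do not depend on the vectors.
\end{lemma}

\begin{proof}
Let $\epsilon=2\kappa^2\delta_0\delta_1\le\delta_0/3$ and
$\Delta=\epsilon/(3D)$. For $g\in I$, integers $0\le j\le\delta_1/\Delta+2$ and
$h\in J$, take
\[
X_{g,j}=X\big(\kappa(g,0,\delta_1a_g),\,2+j\Delta\big),\qquad
Y_h=Y\big(\kappa(0,h,\delta_0b_h),\,2+h_1\big).
\]
There are $O(|I|D/\delta_0)=O(DN)$ queries.

The vectors $\delta_1a_g$ and $\delta_0b_h$ are no longer than the respective
grid spacings. So $S_r$ is bi-Lipschitz to $J$, and $S_q$ is bi-Lipschitz to a
subset of $I\times[0,2\delta_1]$ with the sum metric. Consider an $r$-separated
subset of this product with diameter at most $R$. If $r\ge4\delta_1$, it
projects injectively to an $r/2$-separated subset of $I$. Otherwise it meets
$O((1+R/\delta_1)^d)$ fibers, with $O(\min\{R,\delta_1\}/r)$ points in each. In
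both cases it has $O((R/r)^d)$ points.

By \eqref{eq:lift},
\[
\|X_{g,j}-Y_h\|^2=4+h_1+j\Delta-\epsilon\ip{a_g}{b_h}.
\]
Call column $t$ active if $u^2-4-\delta_1<t\le u^2-4$. This interval lies in
$(0,1)$, so there are $\delta_1/\delta_0=z$ active columns. For an active $t$,
choose $j$ with $\Delta\le4+t+j\Delta-u^2<2\Delta$, and consider
$\|X_{g,j}-Y_h\|^2-u^2$. It is below $-\Delta$ for the $tN$ points with $h_1<t$,
and it is above $\Delta$ when $h_1>t$. When $h_1=t$, it is at least $\Delta$ if
$\ip{a_g}{b_h}=0$, and it is below $2\Delta-\epsilon/D=-\Delta$ otherwise.
\end{proof}

\begin{thm}
\label{thm:oracle}
Consider a range counting algorithm that uses only distance evaluations and is
correct, with probability at least $2/3$, on all Euclidean inputs of intrinsic
dimension $d$ and arbitrary ambient dimension. For infinitely many $N$ there is
such an input with $O(N)$ points on which it evaluates
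$\Omega(N^{1+(1-1/d)^2})$ distances in expectation, for every range $[0,u]$ with
$u\in W$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:gadget} with $D=1$, taking all the vectors $a_g$ and $b_h$
to be orthonormal. For each $g\in I$ and each $h$ in an active column, form an
alternative input by replacing $b_h$ with $a_g$. This changes a count. The
vectors $b_{h'}$ remain orthonormal, so the only distances that change are those
between $Y_h$ and the queries $X_{g,j}$. There are $N^{1+(1-1/d)^2}$
alternatives, and Lemma~\ref{lem:needle} applies.
\end{proof}

The same exponent constrains algorithms that can read the coordinates. In the
{\em orthogonal vectors} problem, we are given two sets of $n$ vectors in
$\{0,1\}^D$ with $D=\lceil\log^2n\rceil$, and we must decide whether some pair,
one vector from each set, is orthogonal. SETH, which we assume for randomized
algorithms, implies that this cannot be done in time $O(n^{2-\eta})$ for any
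$\eta>0$ \citep{williams2005}.

\begin{thm}
\label{thm:seth}
Assume SETH, and let $\eta>0$. No algorithm solves range counting in expected
time $O(N^{1+(1-1/d)^2-\eta})$ on all Euclidean inputs of intrinsic dimension
$d$, with $O(\log^2N)$ coordinates of $O(\log N)$ bits each. This remains true
if the algorithm may choose the range $[0,u]$ itself, subject to $u\in W$.
\end{thm}

\begin{proof}
Given an orthogonal vectors instance, duplicate vectors so that
$n=z^{d^2-d+1}$ for an integer $z$, and divide all vectors by $\sqrt D$. Use the
second set as the vectors $b_h$, repeated periodically so that any $z$
consecutive columns contain each vector once. Split the first set into $z$
groups of size $|I|$. Apply Lemma~\ref{lem:gadget} to each group, using the
group as the vectors $a_g$. For any $u\in W$, the range counts reveal whether
the group contains a vector orthogonal to one in the second set.

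The comparisons in the lemma have margin $\Delta=N^{-O(1)}$, and distinct points
are $N^{-O(1)}$ apart. So rounding the coordinates to $O(\log N)$ bits preserves
the counts that we use and, up to the constant, the packing bound. We may assume
that $\eta$ is small enough for the supposed running time to be superlinear.
Then all $z$ instances are built and solved in time
\[
\tilde O\big(zN^{1+(1-1/d)^2-\eta}\big)=\tilde O\big(n^2N^{-\eta}\big).
\]
Since $N\ge n$, this contradicts SETH.
\end{proof}

A simpler version of the construction shows why we do not allow an adversarial
radius. Related quadratic lower bounds appear in \citet{harpeled2006} and
\citet{williams2018}.

\begin{prop}
\label{prop:adversarial}
Under SETH, range counting with a worst-case radius requires time $N^{2-o(1)}$
for Euclidean data of intrinsic dimension $1$ in $O(\log^2N)$ coordinates.
\end{prop}

\begin{proof}
Given orthogonal vectors sets $\{a_i\}$ and $\{b_j\}$, take $\phi=\psi=2$,
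$v_i=(i,0,a_i/\sqrt D)/(2n)$ and $w_j=(0,j,b_j/\sqrt D)/(2n)$. Both lifted sets
are bi-Lipschitz to subsets of a line. The squared cross distances are
$4-\ip{a_i}{b_j}/(2n^2D)$. The radius with $u^2=4-1/(4n^2D)$ captures exactly
the pairs that are not orthogonal, and rounding is harmless as before.
\end{proof}

\subsection{Additions}

An {\em addition program} for a range sum instance is a sequence of additions,
starting from the weights, that produces all the range sums in every commutative
semigroup. It may depend arbitrarily on the points and the range.
Algorithm~\ref{alg:visit} generates such a program. So does any algorithm that
accumulates the weights of groups of in-range points, whatever trees and pruning
rules it uses. The next proof adapts the volume argument of
\citet{chazelle1989,chazelle1997} for simplex range searching, and its last step
is the counting argument of \citet{pippenger1980}.

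\begin{thm}
\label{thm:semigroup}
For all large $N$ there are sets of $N$ queries and $N$ references in
$\R^{d+2}$, of intrinsic dimension $d$, with the following property. Let
$\epsilon=N^{-2/(d+1)}$. For every $u\in W$, each addition program for the range
$[\sqrt{u^2-2\epsilon},\,u]$ has $\Omega(N^{2-2/(d+1)}/\log^2N)$ additions.
\end{thm}

\begin{proof}
Let $Q=[0,\frac1{10d}]^{d-1}$. Draw $N$ vectors $v$ uniformly from
$[\frac12,\frac35]\times Q$ and $N$ vectors $w$ uniformly from
$[0,\frac9{10}]\times Q$, all independently, and lift them with
$\phi=\psi=5/2$. The lifted sets are bi-Lipschitz to subsets of $\R^d$. A pair
is in range exactly when $\tau\le\ip vw\le\tau+\epsilon$, where
$\tau=(5-u^2)/2\in[0.08,0.19]$.

First, there are many in-range pairs. For fixed $v$, the density of $\ip vw$ is
at least $1$ on $[0.01,0.45]$. Every interval $[\tau,\tau+\epsilon]$ contains
one of $O(1/\epsilon)$ fixed intervals of length $\epsilon/2$, and
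$N\epsilon=N^{(d-1)/(d+1)}$. Chernoff's bound and a union bound show that, with
high probability, every query has at least $N\epsilon/4$ points in range for
every $u\in W$.

Second, there are no large complete blocks. For a set $A\subset\R^d$, let
$\det(A)$ be the largest absolute determinant of a matrix with rows
$(v_0,1),\dots,(v_d,1)$, where $v_i\in A$. Suppose all pairs in $A\times B$ are
in range, and choose maximizing tuples from $A$ and $B$. The matrix with entries
$\ip{v_i}{w_j}-\tau=\ip{(v_i,1)}{(w_j,-\tau)}$ has all its entries in
$[0,\epsilon]$. Therefore
\[
\tau\det(A)\det(B)\le(d+1)!\,\epsilon^{d+1}=(d+1)!\,N^{-2}.
\]
So one of the two sets, say $A$, has $\det(A)=O(1/N)$. If $|A|>d$, its
maximizing tuple is almost surely affinely independent. By maximality and
Cramer's rule, $A$ then lies in
$\{v_0+\sum_{i\ge1}\mu_i(v_i-v_0):|\mu_i|\le1\}$, which has volume
$2^d\det(A)=O(1/N)$. Given a tuple of sample points, the probability that such a
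region contains $k$ further sample points is at most $O(1)^k/k!$. There are at
most $2N^{d+1}$ tuples. Hence for some $m=O(\log N)$, with high probability, no
$u\in W$ admits a completely in-range block of $m$ queries and $m$ references.
Fix a sample with both properties.

Now view an addition program with $G$ additions as a circuit with $2G$ wires.
Call a value {\em heavy} if it involves at least $m$ reference points, and {\em
light} otherwise. A value can feed the output of a query only if all of its
points are in range of that query. So a heavy value feeds fewer than $m$
outputs. Queries with fewer than $m$ points in range account for at most $mN$
pairs. For any other in-range pair $(x,y)$, a path from the weight of $y$ to the
output of $x$ uses a wire from a light value to a heavy one. Each such wire
serves fewer than $m$ points $y$ and fewer than $m$ queries $x$. Thus
$N^2\epsilon/4\le mN+2m^2G$, which proves the theorem.
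\end{proof}

\section{Conclusion}

For worst-case data of intrinsic dimension $d$ and a smooth random range, the
usual dual-tree algorithm computes exact range counts with exponent $2-1/d$. For
integer $d\ge2$, the triangle inequality permits nothing better. One further
geometric fact, the quadrilateral inequality, lowers the time exponent to
$2-2/(d+1)$ and the exponent for distance evaluations to $1+(1-1/d)^2$. For
integer $d\ge2$, the first is optimal for addition programs over annuli, and the
second is optimal for algorithms that see only distances.

For unrestricted algorithms, the time exponents in Theorems~\ref{thm:time}
and~\ref{thm:seth} differ by $(d-1)/(d^2(d+1))$, and we have not closed this
gap. Improving the upper bound for $d=2$ would beat $N^{4/3}$ for counting pairs
of points in the plane at a random radius. Our hidden constants are exponential
in $d$, and the practical value of the sweep remains to be measured.

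\end{document}
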